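# The Tensor Rank of Multi-Dimensional Hyena Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit convolution layers generate an N-dimensional kernel by evaluating a small network on a grid, and their expressiveness is measured by the tensor rank of that kernel. For the Hyena N-D layer with sign activations and side length $r$, Zimerman and Wolf showed that two hidden layers of dimension $2Nr$ express every rank from $2$ to $r$. In this work, we show that one neuron already expresses every rank up to $r^{\lfloor N/2\rfloor}$, and we prove upper bounds that hold at every depth.

For even $N$ and any hidden dimension $r^{o(1)}$, the largest rank is $r^{N/2+o(1)}$. For $N=3$ it is $r^{\omega/2+o(1)}$, where $\omega$ is the exponent of matrix multiplication. For odd $N\ge5$ our bounds differ by a factor of $r^{1/2+o(1)}$. Finally, we show that for $N\ge3$ a hidden dimension polynomial in $r$ is necessary and sufficient for rank of the maximal order $r^{N-1}$.

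## 1 Introduction

Global convolution layers for images, videos and volumes need kernels as large as their inputs. They usually parameterize these kernels implicitly, so it is important to know which kernels a parameterization can produce. An outer product of one-dimensional filters has tensor rank one. The Hyena N-D layer (Zimerman and Wolf 2023) avoids this restriction by applying a feed-forward network (FFN) to all coordinates jointly.

The main theorem of that work, its Theorem 5.2, concerns a grid with $N$ axes of length $r$. It states that sign activations, at least two hidden layers and hidden dimension $F\ge2Nr$ suffice for every rank in $\{2,\dots,r\}$. Its authors read this as a bias toward low rank that weakens as $F$ grows. However, the theorem gives no upper bound on the rank, and tensors of this shape can have rank of order $r^{N-1}$.

This work addresses three questions: (i) which ranks a narrow FFN can express, (ii) which ranks it cannot express, however deep it is, and (iii) how wide it must be to escape this restriction.

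Our main contribution is the exact growth exponent of the largest rank of a narrow filter, for $N=3$ and for every even $N$. The lower bounds reduce the hidden dimension from $2Nr$ to $1$ and extend the range of ranks from $r$ to $r^{\lfloor N/2\rfloor}$. The upper bounds are the main technical part. They show that the rank is at most about the square root of the number of kernel entries. In three dimensions a finer argument reduces every narrow filter to matrix multiplication, and a single neuron shows that this reduction gives the right exponent.

## 2 Background and Notations

**Implicit N-D filters.** CKConv (Romero et al. 2021) and Hyena (Poli et al. 2023) generate a filter by applying an FFN to positions. Multi-dimensional implicit filters include the separable S4ND (Nguyen et al. 2022) and Hyena N-D. Wessels et al. (2026) recently developed an input-dependent variant with sine activations, and analyzed the operator defined by its gating. We are not aware of an earlier improvement of the rank theorem for Hyena N-D.

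**Tensor rank.** Cohen, Sharir, and Shashua (2016) used tensor rank to compare architectures. Lower bounds usually come from flattening a tensor into a matrix. In particular, it is folklore that reshaping a nonsingular matrix gives rank at least $r^{\lfloor N/2\rfloor}$; see Alexeev, Forbes, and Tsimerman (2011). Our first construction realizes such a matrix with one neuron. In two dimensions, Ashtari et al. (2026) observe that the approximate rank of an oblique edge grows with its sharpness.

**Matrix multiplication.** The tensor $\langle m_1,m_2,m_3\rangle$ has entry $\mathbf 1[i=i',\,j=j',\,l=l']$ at position $((j,l),(l',i),(i',j'))$, where $i,j,l$ take $m_1,m_2,m_3$ values. The exponent $\omega\ge2$ over $\mathbb R$ satisfies

$$m^\omega\le\operatorname{rank}\langle m,m,m\rangle\le C_\varepsilon m^{\omega+\varepsilon}\tag{1}$$

for all $m\ge1$ and $\varepsilon>0$ (Bürgisser, Clausen, and Shokrollahi 1997, Ch. 15). It was recently shown that $\omega\le9/4$ (OpenAI 2026; see Doğan et al. 2026 for arbitrary fields). Our proofs do not use this bound.

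**Earlier techniques.** Several ideas in our proofs are borrowed:

- Functions on the cells of a hyperplane arrangement are polynomials of low degree in its half-space indicators (Varchenko and Gelfand 1987).
- A threshold is a disjoint union of few equality tests (Hansen and Podolskii 2010).
- Interpolation bounds the rank of a function of a sum. This goes back to Ben-Or; see Alexeev, Forbes, and Tsimerman (2011, Prop. 6.7).
- Small sumsets can be traded against small solution sets, as in algorithms for 3SUM (Chan and Lewenstein 2015).
- Matrix multiplication embeds in the addition of a group (Cohn and Umans 2003).

The closest precedent for our three-dimensional upper bound is the decomposition of tripartite stabilizer states into GHZ states and EPR pairs (Bravyi, Fattal, and Gottesman 2006; Wong and Jiang 2025). Those results concern exact groups. The sets that arise here are only approximately closed under addition. We handle them with Ruzsa's covering argument (see Tao and Vu 2006) and a masking step that restores exact equality.

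**Notation.** Let $N,r\ge2$ and $G=\{0,\dots,r-1\}^N$. A kernel is a function $G\to\mathbb R$. Its rank is the least number of real products $v_1(x_1)\cdots v_N(x_N)$ that sum to it. Rank is subadditive, and it is submultiplicative under entrywise products. It is at least the rank of any flattening and at most the number of nonzero entries. It cannot increase when a linear map is applied along an axis, which includes deleting, repeating or zeroing slices.

We write $\theta(s)=\mathbf 1[s\ge0]$. Since $\operatorname{sign}=2\theta-1$, the two activations define the same networks. An *architecture* $\mathcal A$ consists of one or more nonempty, fully connected hidden layers and an affine output. We write $F$ for the width of its first hidden layer. Logarithms are in base 2, and $N$ is fixed in asymptotic statements. Positive constants $c,C$ depend only on their subscripts.

## 3 Method

**Motivation.** The construction of Zimerman and Wolf spends its first layer on a one-hot encoding of each coordinate. Each of these neurons sees one axis, so it has rank at most one. A neuron that mixes the axes can have much larger rank.

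We call $h(x)=\theta(w\cdot x+b)$ a *half-space kernel*. Every architecture expresses every half-space kernel, because later layers can pass a bit forward. Conversely, every kernel of a sign network has the form

$$H(x)=g(h_1(x),\dots,h_F(x)),\qquad g:\{0,1\}^F\to\mathbb R,\tag{2}$$

where the $h_j$ are half-space kernels. We call any kernel of this form an *$F$-cell kernel*. We obtain lower bounds from one half-space, and upper bounds for arbitrary $g$.

**The comparison neuron.** Let $\kappa=\lfloor N/2\rfloor$ and define

$$h_{\rm cmp}(x)=\theta\Big(\sum_{n=1}^{\kappa}r^{n-1}(x_n-x_{\kappa+n})\Big).\tag{3}$$

This neuron compares two integers written in base $r$. Use those integers as row and column indices, fixing $x_N$ if $N$ is odd. The result is a triangular matrix with unit diagonal, so $\operatorname{rank}h_{\rm cmp}\ge r^\kappa$.

**The coprime neuron.** For $N=3$ we use pairwise coprime weights of order $\sqrt r$. By the Chinese remainder theorem, a single equation $w\cdot x=t$ then tests three equalities at once. These are the three equalities in the matrix multiplication tensor.

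**Level kernels.** Given $\alpha_1,\dots,\alpha_N\in\mathbb R^k$ and $t\in\mathbb Z^k$, let

$$\Phi(x)=\sum_{n=1}^N\lfloor\alpha_nx_n\rfloor,\qquad E(x)=\mathbf 1[\Phi(x)=t],\tag{4}$$

where the floor acts on each coordinate. We call $E$ a *level kernel with $k$ equations*. We will write each cell kernel as a short linear combination of level kernels. If $\Phi$ takes few values, then $E$ has low rank by interpolation. If $\Phi$ takes many values, then $E$ has few nonzero entries, because $\Phi$ is almost additive. In three dimensions, matrix multiplication improves on both estimates in the intermediate range.

## 4 Model Extension

Our bounds for cell kernels also apply to two variants of the filter.

**Window functions.** A Hyena window $\exp(-\alpha\cdot x)+\gamma$ has rank at most two. Multiplying by it at most doubles each upper bound below.

**ReLU activations.** Consider a ReLU network with $K$ hidden neurons in total. Fixing an on/off pattern makes every pre-activation, and the output, an affine function of $x$. There are at most $K2^K$ such affine pre-activations, and their signs determine the true pattern layer by layer. The kernel is therefore $g_0(x)+\sum_nx_ng_n(x)$, where $g_0,\dots,g_N$ are $K2^K$-cell kernels.

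Conversely, $\theta(s)=\operatorname{ReLU}(s+1)-\operatorname{ReLU}(s)$ for integer $s$, and both neurons of Sec. 3 have integer parameters. Thus the exponents in Eq. 5 below also hold for every fixed ReLU architecture with at least two neurons in its first layer.

## 5 Model Analysis

### 5.1 Expressiveness

**Assumptions.** We keep the setting of Zimerman and Wolf: one channel, sign activations, the identity positional encoding and no window. We denote by $R_{\mathcal A}$ the largest rank of a kernel that $\mathcal A$ expresses on $G$.

**Theorem 5.1.** *For every architecture $\mathcal A$, including a single hidden neuron, the expressible ranks are exactly $0,1,\dots,R_{\mathcal A}$, and $R_{\mathcal A}\ge r^{\lfloor N/2\rfloor}$.*

**Theorem 5.2.** *Every $F$-cell kernel has rank at most $C_N(F\log r)^Nr^{N/2}$. This bounds $R_{\mathcal A}$ regardless of the number and widths of the later layers. If $\mathcal A$ has one hidden layer, then*

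$$R_{\mathcal A}\le1+F(N+2)^2(2r)^{N/2}.$$

**Theorem 5.3.** *Let $N=3$ and $\varepsilon>0$. For every architecture $\mathcal A$,*

$$\tfrac12\big\lfloor\sqrt{r/3}\big\rfloor^{\omega}\le R_{\mathcal A}\le C_\varepsilon F^3r^{\omega/2+\varepsilon}.$$

*The upper bound holds for every $F$-cell kernel.*

Consequently, for $1\le F\le r^{o(1)}$ and any depth,

$$R_{\mathcal A}=\begin{cases}r^{N/2+o(1)}&\text{if $N$ is even,}\\ r^{\omega/2+o(1)}&\text{if }N=3.\end{cases}\tag{5}$$

For even $N$ and one hidden layer of fixed width, the sharper estimate $R_{\mathcal A}=\Theta(r^{N/2})$ holds. The next result shows that some restriction on the width is needed in Eq. 5.

**Theorem 5.4.** *If $\mathcal A$ has two hidden layers of width $F$, then $R_{\mathcal A}\ge c_N\min\{F^{2-2/N},\,r^{N-1}\}$.*

Theorems 5.2, 5.3 and 5.4 are proved in Appendices A, B and C. The proof of Theorem 5.1 is short.

*Proof of Theorem 5.1.* Eq. 3 gives the lower bound, and the zero kernel gives rank $0$. For the other ranks, start with a network of rank $R_{\mathcal A}$. Increase its first-layer biases slightly, so that no grid point lies on a first-layer hyperplane. Then perturb each first-layer weight vector $w_j$ so that $x\mapsto w_j\cdot x$ is injective on $G$. Small enough changes preserve the kernel.

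Now lower these biases one at a time, until the first layer is zero on all of $G$. Grid points cross the moving hyperplane one by one. Each crossing changes at most one entry of the kernel, so it changes the rank by at most one. The final kernel is constant and has rank at most one. Hence every rank from $1$ to $R_{\mathcal A}$ occurs along the way. ∎

### 5.2 Inductive bias

**When width restricts rank.** For $N=2$, one neuron expresses every possible rank, so the hidden dimension places no restriction on the rank of an image filter. For $N\ge3$, the largest rank of an arbitrary kernel lies between $r^{N-1}/N$ and $r^{N-1}$. By Theorem 5.2, reaching this order requires

$$F=\Omega\big(r^{1/2-1/N}/\log r\big),$$

and depth cannot compensate for a narrower first layer. By Theorem 5.4, $F=O(r^{N/2})$ suffices. The rank restriction suggested by Zimerman and Wolf therefore exists precisely when $N\ge3$.

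**Three-dimensional filters.** With $\omega\le9/4$, narrow three-dimensional filters have rank at most $r^{9/8+o(1)}$. They all have rank at most $r^{1+o(1)}$ if and only if $\omega=2$. At the original width $F=6r$, Theorems 5.1 and 5.4 give every rank up to $\Omega(r^{4/3})$.

**Comparison with earlier bounds.** Tab. 1 summarizes the results.

| Filter | Hidden dimension | Ranks attained up to | Upper bound |
|---|---|---|---|
| Product of 1-D filters | any | $1$ | $1$ |
| Zimerman and Wolf (2023) | $F\ge2Nr$ | $r$ | none given |
| This work, $N=2$ | $F\ge1$ | $r$ | $r$ |
| This work, $N=3$ | $1\le F\le r^{o(1)}$ | $\max\{r,\Omega(r^{\omega/2})\}$ | $r^{\omega/2+o(1)}$ |
| This work, even $N$ | $1\le F\le r^{o(1)}$ | $r^{N/2}$ | $r^{N/2+o(1)}$ |
| This work, odd $N\ge5$ | $1\le F\le r^{o(1)}$ | $r^{(N-1)/2}$ | $r^{N/2+o(1)}$ |

*Table 1: Tensor rank of one channel. The last four rows hold at every depth.*

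## 6 Limitations

We do not determine the exponent for odd $N\ge5$, or the optimal dependence on $F$ at polynomial widths. Our results concern exact rank, and do not describe approximate rank or the kernels found by training.

The upper bounds also depend on the activation. They fail for the sine activations often used in practice. To see this, consider the network $\sin(\lambda\sin(1+\sum_nr^{n-1}x_n))$, which has width one. Since $e^{\mathrm i}$ is transcendental, the numbers $\sin1,\dots,\sin r^N$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, these kernels are dense in $[-1,1]^G$ as $\lambda$ ranges over $\mathbb R$. Kernels of rank below $r^{N-1}/N$ lie in a proper algebraic subset, by counting parameters. Some $\lambda$ therefore gives rank at least $r^{N-1}/N$.

## 7 Discussion and Future Work

For $N=3$ and for every even $N$, one sign neuron attains the same rank exponent as any network with a subpolynomially wide first layer. That exponent is $N/2$ in even dimensions and $\omega/2$ in dimension three. The next case is $N=5$, where it remains to locate the growth exponent between $2$ and $5/2$. It would also be useful to know how much of the rank survives a small approximation error.

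## References

- Alexeev, B.; Forbes, M.; and Tsimerman, J. 2011. Tensor rank: some lower and upper bounds. arXiv:1102.0072.
- Ashtari, P.; Behmandpoor, P.; Deligiannis, N.; and Pizurica, A. 2026. FUTON: Fourier tensor networks for implicit neural representations. arXiv:2602.13414.
- Bravyi, S.; Fattal, D.; and Gottesman, D. 2006. GHZ extraction yield for multipartite stabilizer states. *J. Math. Phys.* 47.
- Bürgisser, P.; Clausen, M.; and Shokrollahi, M. A. 1997. *Algebraic Complexity Theory*. Springer.
- Chan, T. M.; and Lewenstein, M. 2015. Clustered integer 3SUM via additive combinatorics. *STOC*.
- Cohen, N.; Sharir, O.; and Shashua, A. 2016. On the expressive power of deep learning: a tensor analysis. *COLT*.
- Cohn, H.; and Umans, C. 2003. A group-theoretic approach to fast matrix multiplication. *FOCS*.
- Doğan, M. L.; Lysikov, V.; Sakabe, K.; and Walter, M. 2026. Tensor value and the 9/4 bound for matrix multiplication. arXiv:2611.09716.
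- Hansen, K. A.; and Podolskii, V. V. 2010. Exact threshold circuits. *CCC*.
- Nguyen, E.; et al. 2022. S4ND: modeling images and videos as multidimensional signals with state spaces. *NeurIPS*.
- OpenAI. 2026. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.
- Poli, M.; et al. 2023. Hyena hierarchy: towards larger convolutional language models. *ICML*.
- Romero, D. W.; et al. 2021. CKConv: continuous kernel convolution for sequential data. arXiv:2102.02611.
- Rónyai, L.; Babai, L.; and Ganapathy, M. K. 2001. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.* 14.
- Siu, K.-Y.; Roychowdhury, V.; and Kailath, T. 1991. Depth-size tradeoffs for neural computation. *IEEE Trans. Comput.* 40.
- Tao, T.; and Vu, V. 2006. *Additive Combinatorics*. Cambridge University Press.
- Varchenko, A. N.; and Gelfand, I. M. 1987. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* 21.
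- Wessels, D. R.; et al. 2026. Native multi-dimensional subquadratic operators via input dependent long convolutions. arXiv:2607.19378.
- Wong, Y.; and Jiang, L. 2025. Local unitary decomposition of tripartite arbitrary leveled qudit stabilizer states into $p$-level-qudit EPR and GHZ state. arXiv:2507.09416.
- Zimerman, I.; and Wolf, L. 2023. Multi-dimensional Hyena for spatial inductive bias. arXiv:2309.13600.

## A Upper Bounds in Any Dimension

**Theorem 5.2 (restated).** *An $F$-cell kernel has rank at most $C_N(F\log r)^Nr^{N/2}$. A network with one hidden layer gives rank at most $1+F(N+2)^2(2r)^{N/2}$.*

*Proof.* We use four lemmas, whose proofs follow.

**Lemma A.1 (Reduction to level kernels).** *Every $F$-cell kernel is a linear combination of at most $C_N(F\log r)^N$ level kernels with $2N$ equations.*

**Lemma A.2 (Interpolation).** *Let $S\subset\mathbb Z^k$ be finite and nonempty. Every function $S\to\mathbb R$ extends to a function $\psi$ on $\mathbb Z^k$ such that $\psi(u_1+\dots+u_N)$ is a sum of $|S|$ products $v_1(u_1)\cdots v_N(u_N)$.*

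**Lemma A.3 (Range and fibers).** *For $\Phi:G\to\mathbb Z^k$ as in Eq. 4 and every $t$,*

$$|\Phi(G)|\cdot|\Phi^{-1}(t)|\le(N+1)^k(2r)^N.$$

**Lemma A.4 (One neuron).** *Every half-space kernel has rank at most $(N+2)^2(2r)^{N/2}$.*

A level kernel has rank at most $|\Phi(G)|$ by Lemma A.2. It also has rank at most $|\Phi^{-1}(t)|$, its number of nonzero entries. By Lemma A.3, the smaller of the two is at most $(N+1)^{k/2}(2r)^{N/2}$. Lemma A.1 now gives the first claim.

With one hidden layer, the kernel is a constant plus a linear combination of $F$ half-space kernels. Lemma A.4 gives the second claim. ∎

*Proof of Lemma A.1.*

**Products of at most $N$ half-spaces.** Write $h_j=\theta(f_j)$ with $f_j$ affine, and expand $g$ in Eq. 2 as a multilinear polynomial. The linear parts of any $N+1$ of the $f_j$ are dependent. Hence $\sum_j\lambda_jf_j$ is a constant $c$ for some nonzero vector $\lambda$ indexed by these $N+1$ functions. After negating $\lambda$ if necessary, either $c<0$, or $c=0$ and some $\lambda_j<0$.

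Suppose that $f_j(x)\ge0$ whenever $\lambda_j\ge0$, and $f_j(x)<0$ whenever $\lambda_j<0$. Then $c\ge0$, with strict inequality if some $\lambda_j<0$. This is impossible, so

$$\prod_{\lambda_j\ge0}h_j\prod_{\lambda_j<0}(1-h_j)=0.$$

Expanding this identity expresses the product of the $N+1$ half-space kernels through shorter products. Repeating, we write $H$ as a linear combination of products of at most $N$ of the $h_j$. There are at most $(N+1)F^N$ such products.

**Integer weights.** Fix a half-space kernel $h$. Consider the constraints $w\cdot x+b\ge0$ for grid points with $h(x)=1$, and $w\cdot x+b\le-1$ for those with $h(x)=0$. By scaling, they define a nonempty polyhedron of pairs $(w,b)$. It has a vertex, since the vectors $(x,1)$ span $\mathbb R^{N+1}$. Apply Cramer's rule at that vertex and multiply by the absolute value of the denominator. This represents $h$ with integer parameters of absolute value at most $W=(N+1)!\,r^{N+1}$.

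**Successive rounding.** Let $J$ be the least integer with $2^J>Wr$, so that $J\le C_N\log r$. For $0\le j\le J$, define

$$s_j(x)=\sum_{n=1}^N\lfloor w_nx_n/2^j\rfloor+\lfloor b/2^j\rfloor.$$

Then $h=\theta(s_0)$, and on $G$ we have

$$0\le s_j-2s_{j+1}\le N+1\quad(j<J),\qquad -N-1\le s_J\le0.\tag{6}$$

In particular, $s_{j+1}\ge0$ implies $s_j\ge0$. Telescoping gives

$$h=\mathbf 1[s_J=0]+\sum_{j<J}\mathbf 1[s_j\ge0,\ s_{j+1}\le-1].$$

By Eq. 6, the event in the $j$-th summand forces $0\le s_j\le N-1$ and $-N\le s_{j+1}\le-1$. That summand is therefore a sum of $N^2$ level kernels with two equations, one for each pair of values. Thus $h$ is a sum of at most $C_N\log r$ level kernels with at most two equations.

A product of level kernels is a level kernel, obtained by concatenating their equations. Expanding each product of at most $N$ half-space kernels, and padding with equations $0=0$, proves the lemma. ∎

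*Proof of Lemma A.2.* Choose $z\in\mathbb R^k$ such that the numbers $z\cdot u$, $u\in S$, are distinct. Polynomial interpolation at the points $e^{z\cdot u}$ gives an extension

$$\psi(u)=\sum_{j=0}^{|S|-1}\lambda_je^{j\,z\cdot u}.$$

Each term factors when $u=u_1+\dots+u_N$. ∎

*Proof of Lemma A.3.* Let $Y\subset G$ contain exactly one preimage of each value of $\Phi$, and let $Z=\Phi^{-1}(t)$. Eq. 4 defines $\Phi$ on all of $\mathbb Z^N$. For $y\in Y$ and $z\in Z$,

$$\Phi(y+z)-\Phi(y)-t\in\{0,\dots,N\}^k.$$

Given $y+z$, there are thus at most $(N+1)^k$ possibilities for $\Phi(y)$. Each determines $y$, and then $z$. Since $y+z$ takes at most $(2r)^N$ values, $|Y||Z|\le(N+1)^k(2r)^N$. ∎

*Proof of Lemma A.4.* Use the functions $s_j$ above. Up to an additive constant, each is a map of the form in Eq. 4 with $k=1$. Put $\sigma_j=|s_j(G)|$ and $\Lambda=(2r)^{N/2}$. Eq. 6 gives $\sigma_J\le N+2$ and $\sigma_j\le(N+2)\sigma_{j+1}$.

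Let $j$ be the least index with $\sigma_j\le(N+2)\Lambda$. By Lemma A.2, $\theta(s_j)$ has rank at most $(N+2)\Lambda$. If $j=0$, we are done.

Otherwise $\sigma_j\ge\sigma_{j-1}/(N+2)>\Lambda$. By Lemma A.3, each fiber of $s_j$ then has at most $(N+1)\Lambda$ points. Since

$$2^js_j\le s_0<2^j(s_j+N+1),$$

the kernels $h$ and $\theta(s_j)$ agree outside the $N$ fibers $s_j\in\{-N,\dots,-1\}$. Hence $\operatorname{rank}h\le(N+2)\Lambda+N(N+1)\Lambda\le(N+2)^2\Lambda$. ∎

## B Expressiveness in Three Dimensions

**Theorem 5.3 (restated).** *Let $N=3$. Some half-space kernel has rank at least $\frac12\lfloor\sqrt{r/3}\rfloor^\omega$. Every $F$-cell kernel has rank at most $C_\varepsilon F^3r^{\omega/2+\varepsilon}$.*

*Proof.*

**Lower bound.** Let $m=\lfloor\sqrt{r/3}\rfloor$, which we may assume is positive. The entries of $w=(m,m+1,2m+1)$ are pairwise coprime. For $i,i',j,j',l,l'\in\{0,\dots,m-1\}$, set

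$$\begin{aligned}x_1&=w_2l+w_3(m-1-j),\\x_2&=w_3i+w_1(m-1-l'),\\x_3&=w_1j'+w_2(m-1-i').\end{aligned}$$

Each coordinate lies between $0$ and $(m-1)(3m+2)<r$, so $x\in G$. With $t=(m-1)(w_1w_2+w_1w_3+w_2w_3)$,

$$w\cdot x-t=w_2w_3(i-i')+w_1w_3(j'-j)+w_1w_2(l-l').$$

If this vanishes, reduction modulo $w_1$, $w_2$ and $w_3$ gives $i=i'$, $j=j'$ and $l=l'$, because each difference has absolute value below $m$. The converse is immediate.

This reindexing of the three axes therefore turns $\mathbf 1[w\cdot x=t]$ into $\langle m,m,m\rangle$. By Eq. 1, the former has rank at least $m^\omega$. It equals $\theta(w\cdot x-t)-\theta(w\cdot x-t-1)$, so one of these two half-space kernels has rank at least $m^\omega/2$.

**Upper bound.** We use the following lemma.

**Lemma B.1 (Level kernels and matrix multiplication).** *For $N=3$, a level kernel with $k$ equations has rank at most $C_{k,\varepsilon}\,r^{\omega/2+\varepsilon}$.*

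Apply it with $k=6$ and $\varepsilon/2$ to the $O((F\log r)^3)$ terms of Lemma A.1. The logarithms are absorbed by the remaining factor $r^{\varepsilon/2}$. ∎

*Proof of Lemma B.1.* In this proof, $\lesssim$ hides factors that depend only on $k$ and $\varepsilon$. We cut the kernel into pieces of a single core tensor. We then write the core as an entrywise product of two tensors, one bounded by matrix multiplication and the other by interpolation.

**Three norms.** For $n\in\{1,2,3\}$ and $u\in\mathbb Z^k$, define

$$\|u\|_n=\min_{x\in\mathbb Z}\max\big\{|x|/r,\ \|u-\alpha_nx\|_\infty\big\}.$$

These functions are symmetric and subadditive, and they vanish at $0$. For a nonempty $I\subseteq\{1,2,3\}$, put

$$\|u\|_I=\max_{n\in I}\|u\|_n,\qquad B_I(\rho)=\{u\in\mathbb Z^k:\|u\|_I\le\rho\}.$$

For every integer $\rho\ge1$,

$$|B_n(\rho)|\le(2\rho r+1)(2\rho+1)^k,\qquad |B_I(\rho)|\le(2\rho)^{3(k+1)}|B_I(1)|.\tag{7}$$

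The first bound counts the choices of $x$ and then of $u$. For the second, divide $[-\rho,\rho]^{k+1}$ into $(2\rho)^{k+1}$ unit cubes. For each $u\in B_I(\rho)$ and $n\in I$, choose a minimizer $x$ and record a cube containing $(x/r,\,u-\alpha_nx)$. Two elements with the same records differ by an element of $B_I(1)$, which proves the bound.

We have $\lfloor\alpha_nx\rfloor\in B_n(1)$ for $0\le x<r$. It therefore suffices to bound the rank of

$$T(a,b,c)=\mathbf 1[a+b+c=t]\quad\text{on }B_1(1)\times B_2(1)\times B_3(1).$$

**Sizes of the intersections.** Define

$$d=|B_{123}(1)|,\quad q_1=\frac{|B_{23}(1)|}{d},\quad q_2=\frac{|B_{13}(1)|}{d},\quad q_3=\frac{|B_{12}(1)|}{d}.$$

All four numbers are at least $1$. After permuting the axes, we may assume $q_1\le q_2$ and $q_1\le q_3$.

Let $Q=B_{12}(1)+B_{13}(1)\subseteq B_1(2)$. If $u+z=u'+z'$ are two representations of an element of $Q$, then $u-u'=z'-z\in B_{123}(2)$. By Eq. 7, each element has $\lesssim d$ representations. Thus

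$$d\,q_2q_3\lesssim|Q|\lesssim r,\qquad\text{and hence}\qquad q_1\lesssim\sqrt r.\tag{8}$$

**Reduction to a core.** Let

$$U_1=B_{12}(4)+B_{13}(4),\quad U_2=B_{12}(4)+B_{23}(4),\quad U_3=B_{13}(4)+B_{23}(4).$$

Define $T_0(a,b,c)=\mathbf 1[a+b+c=0]$ on $U_1\times U_2\times U_3$, and extend it by zero.

Call a triple with $T(a,b,c)=1$ a solution, and let $A$ be the set of first coordinates of solutions. Choose a maximal family $a^1,\dots,a^\mu\in A$ for which the sets $a^j+Q$ are disjoint. These sets lie in $B_1(3)$, so Eqs. 7 and 8 give

$$\mu\lesssim\frac{r}{d\,q_2q_3}.\tag{9}$$

By maximality, $A$ can be partitioned into sets $A_j\subseteq a^j+Q-Q$. For each $j$, fix a solution $(a^j,b^j,c^j)$.

Let $(a,b,c)$ be any solution with $a\in A_j$. Write $a-a^j=u+z$ with $u\in B_{12}(2)$ and $z\in B_{13}(2)$. Subtracting the two solutions gives

$$v:=(b-b^j)+u=-(c-c^j)-z.$$

The first expression shows $\|v\|_2\le4$, and the second shows $\|v\|_3\le4$. Hence $v\in B_{23}(4)$, and

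$$a-a^j\in U_1,\qquad b-b^j=v-u\in U_2,\qquad c-c^j=-v-z\in U_3.$$

It follows that $T(a,b,c)=T_0(a-a^j,\,b-b^j,\,c-c^j)$ on $A_j\times B_2(1)\times B_3(1)$. Since $T$ vanishes for $a\notin A$, summing over $j$ yields

$$\operatorname{rank}T\le\mu\operatorname{rank}T_0.\tag{10}$$

**A mask for the core.** For each pair $I\in\{12,13,23\}$, choose a maximal set $X_I\subseteq B_I(4)$ such that the sets $u+B_{123}(1)$, $u\in X_I$, are disjoint. They lie in $B_I(5)$, so Eq. 7 gives

$$|X_{23}|\lesssim q_1,\qquad|X_{13}|\lesssim q_2,\qquad|X_{12}|\lesssim q_3.$$

By maximality, every $u\in B_I(4)$ has a representative $\bar u\in X_I$ with $\|u-\bar u\|_{123}\le2$. Fix such representatives for each $I$. Also fix, for each $a\in U_1$, $b\in U_2$ and $c\in U_3$ separately, a decomposition

$$a=a_{12}+a_{13},\qquad b=b_{12}+b_{23},\qquad c=c_{13}+c_{23},$$

in which a term with subscript $I$ belongs to $B_I(4)$. Put $M(u,v)=\mathbf 1[\|u+v\|_{123}\le20]$ and

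$$\Gamma(a,b,c)=M(\bar a_{12},\bar b_{12})\,M(\bar b_{23},\bar c_{23})\,M(\bar c_{13},\bar a_{13}).$$

This mask has two properties.

(i) If $a+b+c=0$, then $\Gamma=1$. Indeed, $\|a_{12}+b_{12}\|_{12}\le8$. The identity

$$a_{12}+b_{12}=-(a_{13}+b_{23}+c_{13}+c_{23})$$

also gives $\|a_{12}+b_{12}\|_3\le16$. Passing to representatives adds at most $4$, so the first factor of $\Gamma$ is $1$. The other two factors are symmetric.

(ii) If $\Gamma=1$, then $a+b+c\in B_{123}(72)$. Indeed, each of $a_{12}+b_{12}$, $b_{23}+c_{23}$ and $c_{13}+a_{13}$ then lies in $B_{123}(24)$.

Apply Lemma A.2 to the function $\mathbf 1[u=0]$ on $S=B_{123}(72)$, and let $\psi$ be the extension. By (i) and (ii), the identity

$$T_0(a,b,c)=\Gamma(a,b,c)\,\psi(a+b+c)$$

holds on all of $U_1\times U_2\times U_3$. Since $|S|\lesssim d$ by Eq. 7,

$$\operatorname{rank}T_0\lesssim d\operatorname{rank}\Gamma.\tag{11}$$

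**The rank of the mask.** For $i\in X_{23}$, $j\in X_{13}$ and $l\in X_{12}$, define

$$\begin{aligned}f_a(j,l)&=M(j,\bar a_{13})\,\mathbf 1[\bar a_{12}=l],\\g_b(l,i)&=M(l,\bar b_{12})\,\mathbf 1[\bar b_{23}=i],\\h_c(i,j)&=M(i,\bar c_{23})\,\mathbf 1[\bar c_{13}=j].\end{aligned}$$

Then $\Gamma(a,b,c)=\sum_{i,j,l}f_a(j,l)\,g_b(l,i)\,h_c(i,j)$. Thus $\Gamma$ is obtained from $\langle|X_{23}|,|X_{13}|,|X_{12}|\rangle$ by a linear map along each axis.

Divide the ranges of $i,j,l$ into blocks of size at most $\lceil q_1\rceil$. Since $q_1$ is the smallest of $q_1,q_2,q_3$, there are $\lesssim q_2q_3/q_1^2$ triples of blocks. Applying Eq. 1 with $2\varepsilon$ to each triple gives

$$\operatorname{rank}\Gamma\lesssim q_2q_3\,q_1^{\omega-2+2\varepsilon}.\tag{12}$$

Combining Eqs. 9–12, and then using Eq. 8 and $\omega\ge2$, we obtain

$$\operatorname{rank}T\lesssim\frac{r}{d\,q_2q_3}\cdot d\cdot q_2q_3\,q_1^{\omega-2+2\varepsilon}=r\,q_1^{\omega-2+2\varepsilon}\lesssim r^{\omega/2+\varepsilon}.\qquad∎$$

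## C Wide Filters

**Theorem 5.4 (restated).** *Two hidden layers of width $F$ express a kernel of rank at least $c_N\min\{F^{2-2/N},r^{N-1}\}$.*

*Proof.* We adapt the classical row-and-column construction for threshold circuits (see Siu, Roychowdhury, and Kailath 1991), and then count tensors of low rank. By decreasing $c_N$, we may assume $F\ge3$. Let $q$ be the largest integer with $3q^N\le F$ and $q^2\le r$. Put $m=q^2$ and $G'=\{0,\dots,m-1\}^N\subseteq G$. Then $m\ge c_N\min\{F^{2/N},r\}$.

**Every Boolean tensor on $G'$ is expressible.** Let $\kappa=\lfloor N/2\rfloor$, and put

$$U=\sum_{n=1}^\kappa m^{n-1}x_n,\qquad V=\sum_{n=1}^\kappa m^{n-1}x_{\kappa+n}.$$

For even $N$, set $u=U$ and $v=V$. For odd $N$, set $u=qU+\lfloor x_N/q\rfloor$ and $v=qV+x_N$. In both cases $0\le u<q^N$ and $0\le v<2q^N$ on $G'$, and the pair $(u,v)$ determines $x$. In the odd case, $u$ determines $U$ and $\lfloor x_N/q\rfloor$, while $v$ determines $x_N\bmod q$; these give $x_N$ and then $V$.

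Each test $u\ge i$ or $v\ge j$ is a half-space kernel. In the odd case, the first is the test $mU+x_N\ge qi$. Fewer than $3q^N$ first-layer neurons compute all the nonconstant tests. On $G'$, the indicators $\mathbf 1[u=i]$ and $\mathbf 1[v=j]$ are affine functions of their outputs.

Given $T:G'\to\{0,1\}$, let $S_i=\{v(x):u(x)=i,\ T(x)=1\}$. Then, on $G'$,

$$T=\sum_{i=0}^{q^N-1}\theta\Big(\mathbf 1[u=i]+\sum_{j\in S_i}\mathbf 1[v=j]-2\Big).$$

This uses $q^N$ neurons in the second layer. The resulting kernel on $G$ has rank at least $\operatorname{rank}T$.

**Some Boolean tensor has high rank.** Rónyai, Babai, and Ganapathy (2001) proved that $P$ polynomials of degree at most $N$ in $p$ variables have at most $\binom{NP+p}{p}$ patterns of zeros. Choose $\delta=\delta(N)\in(0,1)$ with $(e(N+1)/\delta)^\delta<2$, and let $\rho=\lfloor\delta m^{N-1}/N\rfloor$.

The $P=m^N$ entries of a tensor of rank at most $\rho$ are polynomials of degree $N$ in $p=Nm\rho\le\delta P$ variables. These tensors therefore have at most

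$$\binom{NP+p}{p}\le\Big(\frac{e(N+1)}{\delta}\Big)^{\delta P}<2^P$$

patterns of zeros. The $2^P$ Boolean tensors have distinct patterns, so one of them has rank at least $\rho+1>\delta m^{N-1}/N$. The lower bound on $m$ completes the proof. ∎
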